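\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Bin}{Bin}

\numberwithin{equation}{section}

\begin{document}

\title[Maximal tail of trimmed sums]{On maximal tail probability of trimmed sums and two extensions of the Erd\H{o}s matching conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We find the optimal upper bound for the tail probability of a sum of independent nonnegative random variables with means at most $x$, after the largest term, or several largest terms, have been deleted. For every number of terms and every $x$ the bound is a binomial tail. We deduce two exact results on $k$-uniform hypergraphs with $n$ vertices. For $r>k$, $n\ge n_0(k,r)$ and every $s$, we prove the conjecture of Liu and Wang on the number of $r$-cliques in a hypergraph with matching number $s$. For $n\ge n_0(k)$, every $s$ and every $q\le (k-1)s$, we prove the conjecture of Frankl and Kupavskii on the size of a hypergraph in which any $s$ edges cover at most $q$ vertices.
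\end{abstract}

\maketitle

\section{Introduction}

Let $\bX=(X_1,\dots,X_r)$ be a vector of independent nonnegative random variables with $\bE X_j\le x$ for all $j$. In this paper we ask how likely it can be that \emph{every} $k$ of these variables add up to at least $1$.

For $k=r$ this is the classical problem of improving Markov's inequality for sums. For identically distributed (\emph{i.i.d.}) variables and $x\le 1/r$, \L uczak, Mieczkowska and \v Sileikis~\cite{LMS} conjectured that the answer is
\begin{equation}\label{eq:LMS}
\max\{1-(1-x)^r,\ (rx)^r\}.
\end{equation}
The case $r=2$ is due to Hoeffding and Shrikhande~\cite{HS}, the cases $r=3$ and $x<1/(2r-1)$ were treated in~\cite{LMS}, and the whole conjecture was recently proved by Chi, Sun and Wang~\cite{CSW}. If the distributions may differ, the answer can exceed~\eqref{eq:LMS}. It was predicted by Samuels~\cite{S66} and confirmed by Ling~\cite{Ling}, after Fu, Han, Wang, Yan, Zhang and Zhou~\cite{Fu} had settled the range $x\le 1/(r+1)$.

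We solve the problem for all $k<r$. It will be useful to be able to delete a fractional number of terms. Let $z_{[1]}\ge z_{[2]}\ge\cdots$ be the ordered coordinates of a nonnegative vector $\bz$. For real $\kappa\ge0$ define the \emph{trimmed sum}
\[
T_\kappa(\bz)=\sum_i \min\{1,(i-\kappa)_+\}\,z_{[i]}
=\int_0^\infty\big(|\{j:z_j>u\}|-\kappa\big)_+\,du .
\]
Thus $T_{r-k}(\bX)$ is the sum of the $k$ smallest variables. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $1\le\kappa<r$ and $0<x<1/(r-\kappa)$. If $X_1,\dots,X_r$ are independent nonnegative random variables with means at most $x$, then
\begin{equation}\label{eq:main}
\bP\big(T_\kappa(\bX)\ge1\big)\le
\max_{\kappa<i\le r}\bP\big(\Bin(r,(i-\kappa)x)\ge i\big),
\end{equation}
where $i$ runs over integers. For i.i.d.\ variables equality holds if and only if
\begin{equation}\label{eq:ext}
\bP\big(X_1=1/(i-\kappa)\big)=1-\bP(X_1=0)=(i-\kappa)x
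\end{equation}
for some $i$ at which the maximum is attained.
\end{theorem}

For $x\ge1/(r-\kappa)$ constant variables give probability one, so the theorem covers all nontrivial values of $x$.

The answer differs from the untrimmed one in two ways. First, nothing is gained by letting the distributions differ. Second, the best $i$ need not be the smallest or the largest one. For $r=5$, $\kappa=1$ and $x=1/5$, the four probabilities in~\eqref{eq:main} are $821$, $992$, $1053$ and $1024$, each divided by $5^5$.

In~\cite{LMS} the bound~\eqref{eq:LMS} was shown to be equivalent to the fractional form of the Erd\H os matching conjecture. Theorem~\ref{thm:main} plays a similar role for two extensions of that conjecture. We describe them, and state the exact results we obtain, in the next section. The proofs are given in Sections~\ref{sec:prob} and~\ref{sec:hyp}.

\section{The hypergraph problems}

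Let $H$ be a $k$-uniform hypergraph (a \emph{$k$-graph}) on $[n]=\{1,\dots,n\}$, and let $\nu(H)$ be the largest number of disjoint edges in $H$. For $r\ge k$, an \emph{$r$-clique} is a set of $r$ vertices all of whose $k$-subsets are edges. We write $K_r(H)$ for the number of $r$-cliques, so that $K_k(H)=|H|$ is the number of edges. For $1\le j\le k$ put
\[
A(p,j)=\Big\{e\in\binom{[n]}k:\ |e\cap[p]|\ge j\Big\},
\]
which is understood to be empty if $p<j$.

Each hypergraph $A(j(s+1)-1,j)$ has matching number at most $s$. Erd\H os~\cite{E} conjectured that either $j=1$ or $j=k$ gives the largest number of edges under this restriction. This is now known for every fixed $k$ and large $s$~\cite{CSW}; see~\cite{EMCn,EMCs} for later developments. Liu and Wang proposed a version for cliques, in which all values of $j$ take part.

\begin{conjecture}[Liu and Wang~\cite{LW}]\label{conj:LW}
Let $r>k$ and $n\ge k(s+1)$. If $\nu(H)\le s$, then
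\[
K_r(H)\le\max_{1\le j\le k}K_r\big(A(j(s+1)-1,j)\big).
\]
\end{conjecture}

The case $k=2$ is a theorem of Wang~\cite{W}. Liu and Wang~\cite{LW} proved the conjecture when $n$ is large in terms of $k$, $r$ and $s$.

Frankl and Kupavskii extended the problem in another direction. Say that $H$ has property $U(s,q)$ if any $s$ edges of $H$, not necessarily distinct, cover at most $q$ vertices. Then $U(s+1,k(s+1)-1)$ means that $\nu(H)\le s$, while $U(2,2k-t)$ means that $H$ is $t$-intersecting. The hypergraphs $A(p_j,j)$, where
\[
p_j=q-(k-j)s,
\]
have property $U(s,q)$.

\begin{conjecture}[Frankl and Kupavskii~\cite{FK}]\label{conj:FK}
Let $q<\min\{n,ks\}$. If $H$ has property $U(s,q)$, then $|H|\le\max_{1\le j\le k}|A(p_j,j)|$.
\end{conjecture}

For $s=2$ this is the Complete Intersection Theorem of Ahlswede and Khachatrian~\cite{AK}. In~\cite{FK} the conjecture is proved for $n>C(s,q)k$, and the case $k=3$ is examined more closely. Lu and Zhang~\cite{LZ} settled the case $k=3$, $q=2s+1$.

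We treat the two problems together, with a lower bound on $n$ that depends on neither $s$ nor $q$. In particular, we cover values of $s$ proportional to $n$, for which several constructions compete.

\begin{theorem}\label{thm:hyp}
For all $r\ge k\ge2$ there are $\eps>0$ and $n_0$ such that the following holds. Let $n\ge n_0$, $q<\min\{n,ks\}$ and $q\le(r-1+\eps)s$. Then every $k$-graph $H$ on $[n]$ with property $U(s,q)$ satisfies
\begin{equation}\label{eq:hyp}
K_r(H)\le\max_{1\le j\le k}K_r\big(A(p_j,j)\big).
\end{equation}
\end{theorem}

If $r>k$, the last restriction on $q$ follows from $q<ks$. Hence we get the following.

\begin{corollary}
Conjecture~\ref{conj:LW} holds for $n\ge n_0(k,r)$ and every $s$. Conjecture~\ref{conj:FK} holds for $n\ge n_0(k)$, every $s$ and every $q\le(k-1)s$.
\end{corollary}

In the range $(k-1+\eps)s<q<ks$ we prove Conjecture~\ref{conj:FK} only for $n\ge C(k)s$ (Lemma~\ref{lm:small}). That range corresponds to $\kappa<1$, where Theorem~\ref{thm:main} does not apply.

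\section{Proof of Theorem~\ref{thm:main}}\label{sec:prob}

The proof has two steps. We first establish an inequality for a function of $r-1$ real variables. Then we integrate the Margulis--Russo formula~\cite{R} along a path of product measures, which bounds the difference between the two sides of~\eqref{eq:main} from below by a positive combination of values of this function.

The plan of reducing a tail bound to a deterministic inequality was suggested by~\cite{Fu}, where a different function, coming from a theorem of Vlassis and Thomas~\cite{VT}, is used. The product in~\eqref{eq:G} below is familiar from empirical likelihood~\cite{O}. We need no results from these sources.

Let $\alpha\in(0,1)$ denote the right-hand side of~\eqref{eq:main}, and let $t=1/x>r-\kappa$. Put
\[
\omega(\lambda)=\alpha-\mathbf 1_{\{\lambda<0\}},\qquad
\mathcal Y=\{\by\in[0,\infty)^{r-1}:\ T_{\kappa-1}(\by)\ge t\}.
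\]
Every $\by\in\mathcal Y$ has $y_{[1]}\ge t/(r-\kappa)>1$. Therefore
\begin{equation}\label{eq:G}
G(\by)=\int_{-\infty}^1\omega(\lambda)\prod_{j=1}^{r-1}\big(1+\lambda(y_j-1)\big)_+\,d\lambda
\end{equation}
is finite and continuous on $\mathcal Y$.

\begin{lemma}\label{lm:G}
We have $G\ge0$ on $\mathcal Y$. If $G(\by)=0$, then, for some $i$ attaining the maximum in~\eqref{eq:main}, exactly $i-1$ coordinates of $\by$ equal $t/(i-\kappa)$ and the others equal $0$.
\end{lemma}

\begin{proof}
Since $\lambda\omega(\lambda)>0$ for $\lambda\ne0$, the function $G$ is strictly increasing in each coordinate. Let $d=\lfloor\kappa\rfloor$. In $T_{\kappa-1}(\by)$ the coefficient of $y_{[j]}$ is zero for $j<d$, positive for $j=d$, and one for $j>d$. By truncating at $y_{[d]}$ and scaling down, we can lower any point of $\mathcal Y$ to a point of the compact set on which $y_{[1]}=y_{[d]}$ and $T_{\kappa-1}(\by)=t$. So $G$ attains its minimum over $\mathcal Y$, and all minimizers lie in this compact set.

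Let $\by$ be a minimizer, let $b$ be its largest coordinate, and let $l\ge d$ be the multiplicity of $b$. With $u=l+1-\kappa\in(0,l]$ we have
\[
T_{\kappa-1}(\by)=ub+\sum_{j>l}y_{[j]}.
\]
Suppose that some coordinate has a value $c\in(0,b)$. For small $|\eps|$, obtain $\by^\eps\in\mathcal Y$ by adding $\eps$ to each of the $l$ largest coordinates and subtracting $u\eps$ from one coordinate equal to $c$. Write
\[
P_\eps(\lambda)=\prod_j\big(1+\lambda(y^\eps_j-1)\big),\qquad \lambda_\eps=-\frac1{b+\eps-1}.
\]
Then
\[
G(\by^\eps)=\int_{\lambda_0}^1\omega P_\eps\,d\lambda-E(\eps),
\qquad E(\eps)=(1-\alpha)\int_{\lambda_\eps}^{\lambda_0}P_\eps\,d\lambda .
\]
Near $\lambda_0$ the polynomial $P_\eps$ is the product of $(\lambda-\lambda_\eps)^l$ and a bounded positive function. Hence $E(\eps)=O(|\eps|^{l+1})$, and if $l=1$, then $E(\eps)>0$ for $\eps\neq0$.

Put $B=1+\lambda(b-1)$ and $C=1+\lambda(c-1)$. Let $\mu$ be the positive measure on $(\lambda_0,1)$ with density $\lambda\omega P_0$, and set
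\[
G_b=\int\frac{d\mu}B,\quad G_c=\int\frac{d\mu}C,\quad
G_{bc}=\int\frac{\lambda\,d\mu}{BC},\quad G_{bb}=\int\frac{\lambda\,d\mu}{B^2},
\]
the last quantity only when $l\ge2$. Expanding $P_\eps$ gives
\begin{equation}\label{eq:taylor}
\int_{\lambda_0}^1\omega P_\eps\,d\lambda
=G(\by)+(lG_b-uG_c)\eps+\Big(\tbinom l2G_{bb}-luG_{bc}\Big)\eps^2+O(|\eps|^3).
\end{equation}
For $l=1$ both the term with $G_{bb}$ and the error term are absent. By minimality $lG_b=uG_c$. Since $u\le l$, it follows that
\[
(b-c)G_{bc}=G_c-G_b\ge0 .
\]

If $l=1$, we get $G(\by^\eps)\le G(\by)-E(\eps)<G(\by)$, a contradiction. Let $l\ge2$. The functions $\lambda/B$ and $B/C$ are strictly increasing on $(\lambda_0,1)$. Chebyshev's integral inequality for the measure $d\mu/B$ therefore gives $G_{bb}G_c<G_{bc}G_b$, that is, $G_{bb}<(u/l)G_{bc}$. So the coefficient of $\eps^2$ in~\eqref{eq:taylor} is strictly smaller than $-\frac12u(l+1)G_{bc}\le0$, and again we have a contradiction.

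Thus all coordinates of $\by$ are $0$ or $b$. Let $i=l+1>\kappa$ and $p=1/b=(i-\kappa)x$. The substitution $v=p+\lambda(1-p)$ shows that $G(\by)$ is a positive multiple of
\[
i\binom ri\int_0^1\big(\alpha-\mathbf 1_{\{v<p\}}\big)v^{i-1}(1-v)^{r-i}\,dv
=\alpha-\bP\big(\Bin(r,p)\ge i\big)\ge0 .
\]
Both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Adding nonnegative constants and dividing by $x$, we may assume that $\bE X_j=1$ for all $j$. We have to show that the increasing event $\mathcal A=\{T_\kappa(\bX)\ge t\}$ has probability at most $\alpha$.

Every distribution on $[0,\infty)$ with mean one is a mixture of such distributions with at most two atoms; see, e.g., \cite[Proposition~2.3]{Ling}. Conditioning on the components of the mixtures, we may assume that $X_j$ has a \emph{low} value $1-\gamma_j\ge0$ and a \emph{high} value $1+\beta_j$, the latter taken with probability $\pi_j=\gamma_j/(\beta_j+\gamma_j)$. A constant variable is regarded as always low, with $\beta_j=\gamma_j=\pi_j=0$.

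For $\lambda\le1$ let $\bP_\lambda$ be the product measure under which $X_j$ is high with probability $\pi_j(1+\lambda\beta_j)_+$. Since $1-\pi_j(1+\lambda\beta_j)=(1-\pi_j)(1-\lambda\gamma_j)$, this is well defined, and every value $v$ of $X_j$ satisfies
\begin{equation}\label{eq:ratio}
\bP_\lambda(X_j=v)\le\bP(X_j=v)\big(1+\lambda(v-1)\big)_+,
\end{equation}
with equality if $1+\lambda\beta_j\ge0$. The function $f(\lambda)=\bP_\lambda(\mathcal A)$ is continuous and piecewise polynomial. It vanishes near $-\infty$, because $T_\kappa(\bX)\le r-\kappa<t$ when all variables are low.

Let $\bX_{-j}$ be the vector $\bX$ without its $j$th coordinate. Call $(j,\by)$ \emph{pivotal} if $\by$ is a possible value of $\bX_{-j}$ and, given $\bX_{-j}=\by$, the event $\mathcal A$ holds for the high value of $X_j$ and fails for the low one. The integral formula for trimmed sums gives $T_\kappa(\bX)\le T_{\kappa-1}(\bX_{-j})$, so $\by\in\mathcal Y$ for every pivotal pair. Differentiating $f$ one variable at a time, we find that, with finitely many exceptional $\lambda$,
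\[
f'(\lambda)=\sum_{(j,\by)\text{ pivotal}}\pi_j\beta_j\,
\mathbf 1_{\{1+\lambda\beta_j>0\}}\,\bP_\lambda(\bX_{-j}=\by).
\]
We multiply this by $\omega$, drop the indicators and apply~\eqref{eq:ratio}. For $\lambda\ge0$ nothing changes, and for $\lambda<0$ the expression can only decrease. Consequently,
\begin{equation}\label{eq:russo}
\begin{aligned}
\alpha-\bP(\mathcal A)&=\alpha\big(1-f(1)\big)+\int_{-\infty}^1\omega f'\,d\lambda\\
&\ge\alpha\big(1-f(1)\big)+\sum_{(j,\by)\text{ pivotal}}\pi_j\beta_j\,\bP(\bX_{-j}=\by)\,G(\by).
\end{aligned}
\end{equation}
By Lemma~\ref{lm:G} this is nonnegative, which proves~\eqref{eq:main}.

The distributions~\eqref{eq:ext} clearly give equality. Conversely, suppose that equality holds for i.i.d.\ variables. The bound is strictly increasing in $x$, so their mean is exactly $x$. The pairs $(\beta_j,\gamma_j)$ are now i.i.d., and for almost every choice of them $\bP(\mathcal A)=\alpha$ in~\eqref{eq:russo}. Fix such a choice.

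Let $\bz$ be a coordinatewise minimal outcome in $\mathcal A$. It has a high coordinate $j$, and $(j,\bz_{-j})$ is pivotal, so $G(\bz_{-j})=0$. By Lemma~\ref{lm:G}, the vector $\bz_{-j}$ consists of zeros and of $i-1\ge1$ entries $b=t/(i-\kappa)$, where $i$ attains the maximum in~\eqref{eq:main}. Nothing can have been lost in~\eqref{eq:russo} for $-1/(b-1)<\lambda<0$, so every variable has high value at most $b$. Moreover, $z_j=b$, since otherwise $T_\kappa(\bz)<t$.

Thus, almost surely, the largest of the i.i.d.\ numbers $\beta_1,\dots,\beta_r$ occurs at least twice. This is possible only if $\beta_1$ is almost surely constant. Finally, $f(1)=1$, so $\mathcal A$ contains the outcome in which precisely the variables with $\gamma_j=1$ are high. A minimal outcome of $\mathcal A$ below it has all entries in $\{0,b\}$, and hence every $\gamma_j$ equals $1$. Undoing the scaling, we obtain~\eqref{eq:ext}.
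\end{proof}

\section{Proof of Theorem~\ref{thm:hyp}}\label{sec:hyp}

When $s/n$ is small we use a direct argument. Otherwise we pass to random variables by duality, as in~\cite{AFHRRS,LMS}, and then follow the stability scheme used for the matching conjecture in~\cite{LM,CSW}.

Fix $r\ge k\ge2$. Below, cliques are $r$-cliques and intervals consist of integers. A set $e$ \emph{dominates} a set $e'$ if some bijection from $e'$ to $e$ does not decrease any element. A hypergraph is \emph{shifted} if every set dominated by an edge is an edge; its cliques then form a shifted family too. The usual shifting operation preserves $U(s,q)$~\cite{FK} and does not decrease the number of cliques~\cite{LW}. Hence we may assume throughout that $H$ is shifted.

Given $j$, we write $i=r-k+j$ and $N_j(p)=K_r(A(p,j))$. This is the number of $r$-sets with at least $i$ elements in $[p]$. Counting those with exactly $i$ such elements, we get, for $0\le g\le p$ and $p\ge i$,
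\begin{equation}\label{eq:loss}
N_j(p)-N_j(g)\ge\frac{p-g}{p}\binom pi\binom{n-p}{k-j}.
\end{equation}

Given also $g\le p_j+1$, put
\[
D=p_j-g,\qquad \ell=s-D-1,
\]
and call an edge \emph{bad} if it has fewer than $j$ vertices in $[g]$. A clique that is not counted by $N_j(g)$ contains a bad edge. We say that $g$ is \emph{coverable} if $\ell\ge0$ and, for every union $W$ of $D+1$ edges, some $\ell$ edges cover at least
\[
\min\{j\ell,\ |[g]\setminus W|\}+(k-j)\ell
\]
vertices outside $W$.

\begin{lemma}\label{lm:bad}
Let $H$ have property $U(s,q)$, where $q<ks$, and let $g$ be coverable. Then $D\ge0$, and some set $Z$ of at most $kD$ vertices meets all bad edges. If $g\le j\ell$, then $Z$ can be chosen disjoint from $[g]$.
\end{lemma}

\begin{proof}
Let $W$ be the union of $D+1$ bad edges that are pairwise disjoint outside $[g]$. Then $|W\cup[g]|+(k-j)\ell\ge g+(k-j)s+D+1=q+1$. Hence some $s$ edges cover at least $\min\{|W|+k\ell,\,q+1\}$ vertices, and at least $q+1$ vertices if $g\le j\ell$. This contradicts $U(s,q)$ if the bad edges are pairwise disjoint, or if $g\le j\ell$. In particular, $D\ne-1$.

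Now let $Z$ be the union of a maximal family of disjoint bad edges. If $g\le j\ell$, use instead the parts outside $[g]$ of a maximal family of bad edges that are disjoint there.
\end{proof}

\begin{lemma}\label{lm:small}
There is $C=C(k,r)$ such that~\eqref{eq:hyp} holds whenever $H$ has property $U(s,q)$, $q<ks$ and $n\ge Cs$.
\end{lemma}

\begin{proof}
Choose $\delta>0$ small in terms of $r$, and then $C$ large. We use induction on $s$. We may assume that $H$ is nonempty, so that $s\ge2$, and that every edge lies in a clique.

Let $m=3rs$, $j=\min_{e\in H}|e\cap[m]|$ and $p=p_j<js$. We have $j\ge1$, since otherwise $[m]$ would contain $s$ disjoint edges. Every clique has at least $i$ vertices in $[m]$, and some clique has exactly $i$. Hence the union of any $j$-subset of $[i]$ and any $(k-j)$-subset of $(i,m]$ is an edge. With $s$ such edges we can cover $\min\{i,js\}+(k-j)s$ vertices, so $p\ge i$.

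One of these edges adds $k-j$ new vertices to any given $s-1$ edges, so $H$ has property $U(s-1,q-k+j)$. If $s\ge p+2$, then $q-k+j<k(s-1)$, and for the new parameters each $p_{j'}$ is replaced by $p+(j'-j)(s-1)$, which is negative or at most $p_{j'}$. In this case we are done by induction. So assume that $p\ge s-1$, and hence $p\ge s/2$.

Let $a=\lfloor\delta s\rfloor$ and $b=a+i-1$. If $p\ge s+b$, then $j\ge2$ and, as $C$ is large,
\[
N_{j-1}(p_{j-1})\ge\binom b{i-1}\binom{n-q}{k-j+1}\ge m^in^{k-j}\ge K_r(H).
\]
So assume that $p<s+b$. Note also that $p-b\ge s/(2r)$. For $a=0$ this follows from $p-i+1\ge p/i$, and for $a\ge1$ from $s\ge1/\delta$.

For $v\in(b,m]$ let $R(v)=(a,b]\cup\{v\}\cup(m,m+k-j]$. Let $g_0$ be the largest $v$ for which $R(v)$ is a clique, with $g_0=b$ if there is none, and let $g=\min\{g_0,p+1\}$.

If $g>b$, then $g$ is coverable. Indeed, a $j$-subset of $[g]$ with at most one element outside $[b]$ forms an edge with any $k-j$ vertices of $(g,m]$. Since $g-b\le\ell$, some $\ell$ such $j$-sets cover $\min\{j\ell,|[g]\setminus W|\}$ vertices of $[g]\setminus W$. There is room to extend them by disjoint subsets of $(g,m]\setminus W$. By Lemma~\ref{lm:bad}, in all cases $g=g_0\le p$.

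We claim that some set $Z$ of at most $12r^2D$ vertices outside $[g]$ meets all bad edges. If $D\ge s/(4r)$, take $Z=(g,m]$. Otherwise $g>b$, so Lemma~\ref{lm:bad} applies. It gives $Z=\emptyset$ if $D=0$, and for $D\ge1$ we need only check that $g\le j\ell$. For $j=1$ this follows from $p<s$. For $j\ge2$, the inequality $s>4rD$ gives $b\le s/2\le\ell$, so $g\le\ell+b\le2\ell$.

Consider the cliques containing a vertex $v>g$. At most $m^in^{k-j-1}$ of them have $i$ or more other vertices in $[m]$. Each of the remaining ones has $v\le m$ and must meet $[a]$, since otherwise it would dominate $R(g+1)$. Therefore
\[
K_r(H)\le N_j(g)+12r^2D\,(\delta+3r/C)\,m^{i-1}n^{k-j}.
\]
By~\eqref{eq:loss} and $p\ge s/2$, the right-hand side is at most $N_j(p)$.
\end{proof}

Suppose now that Theorem~\ref{thm:hyp} is false. Then there is a sequence of shifted $k$-graphs $H$ with property $U(s,q)$ that violate~\eqref{eq:hyp}, where $n\to\infty$, $q<\min\{n,ks\}$ and $q\le(r-1+o(1))s$. We pass to subsequences freely.

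By Lemma~\ref{lm:small} we have $s>n/C$. Also $s\le q$, since otherwise all edges would lie in a set of $q=p_k$ vertices. So we may assume that $s/n\to\sigma$ and $q/n\to\rho$, where $0<\sigma\le\rho\le1$. Put
\[
\theta=k-\rho/\sigma\ge0,\qquad \kappa=r-k+\theta\in[1,r-1].
\]
Then $p_j/n\to(j-\theta)\sigma=(i-\kappa)\sigma$ for every $j$.

\begin{lemma}\label{lm:dual}
There are numbers $\theta_n\to\theta$ and nonincreasing functions $w_n:[n]\to[0,\infty)$ such that $\sum_vw_n(v)\le s+o(n)$ and all but $o(n^k)$ edges $e$ of $H$ satisfy $T_{\theta_n}\big((w_n(v))_{v\in e}\big)\ge1$.
\end{lemma}

\begin{proof}
For $q<ks$, property $U(s,q)$ implies $U(s+1,q+k-1)$. Indeed, if $s+1$ edges cover at least $q+k$ vertices, then each of them is disjoint from all the others, which is impossible. Let $m=\lfloor n^{1/(2k)}\rfloor$, $d=km^k=o(n)$ and $s'=s+d$. Iterating, we see that $H$ has property $U(s',q+(k-1)d)$. Put $\theta_n=(ks-q)/s'>0$.

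Let $I_1,\dots,I_m$ be the first $m$ consecutive intervals of length $h=\lfloor n/m\rfloor$. A $k$-set has \emph{type} $a\in[m]^k$ if its elements can be listed as $v_1\in I_{a_1},\dots,v_k\in I_{a_k}$. A type is \emph{full} if all sets of this type are edges. As $H$ is shifted, lowering coordinates of a full type gives a full type.

The grid $[m]^k$ is covered by at most $km^{k-1}$ lines parallel to $(1,\dots,1)$. On each line, every type below the type of an edge is full, so at most one type contains an edge without being full. Hence all but $o(n^k)$ edges have full type. If there are no full types, we take $w_n=0$.

Otherwise, for a probability distribution $(\mu_a)$ on the full types, let $L_u=s'\sum_a\mu_a|\{l:a_l=u\}|$. Take $\lfloor s'\mu_a\rfloor$ edges of each full type $a$, using the vertices of every interval cyclically. They cover at least $\sum_u\min\{h,L_u\}-d$ vertices. Thus
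\[
\min_{w\in[0,1]^m}\sum_u\big(w_uh+(1-w_u)L_u\big)\le q+kd=s'(k-\theta_n).
\]
By the minimax theorem a single $w\in[0,1]^m$ works for all $(\mu_a)$. If $\tau$ denotes the minimum of $w_{a_1}+\dots+w_{a_k}$ over full types, this means that
\[
h\sum_uw_u\le s'(\tau-\theta_n).
\]
In particular $\tau\ge\theta_n>0$, so $w\ne0$, and therefore $\tau>\theta_n$. Replacing $w_u$ by $\min_{u'\le u}w_{u'}$ does not change $\tau$, so we may take $w$ nonincreasing. Let $w_n=w_u/(\tau-\theta_n)$ on $I_u$, and $w_n=0$ on the leftover vertices. It remains to note that $T_{\theta_n}(\bz)\ge\sum_lz_l-\theta_n$ for $\bz\in[0,1]^k$.
\end{proof}

\begin{lemma}\label{lm:stab}
Along a subsequence, $|H\triangle A(p_j,j)|=o(n^k)$ for some $j>\theta$. If $\rho=1$, we can take $j=k$.
\end{lemma}

\begin{proof}
If $\rho=1$, then $K_r(H)\ge\binom qr$ shows that almost all $k$-sets are edges.

Let $\rho<1$, so that $\sigma<1/(r-\kappa)$. The values of $w_n$ at a uniformly random vertex have bounded means. Along a subsequence they converge in distribution to some $X\ge0$ with $\bE X\le\sigma$. Applying Lemma~\ref{lm:dual} to the $k$ lightest vertices of a clique, we see that the weights of all but $o(n^r)$ cliques satisfy $T_{r-k+\theta_n}\ge1$. The trimmed sum is jointly continuous in its parameter and its argument. So, by the portmanteau theorem, a vector $\bX$ of $r$ independent copies of $X$ satisfies
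\[
\bP\big(T_\kappa(\bX)\ge1\big)\ge\limsup\frac{K_r(H)}{\binom nr}
\ge\max_{\kappa<i\le r}\bP\big(\Bin(r,(i-\kappa)\sigma)\ge i\big).
\]
By Theorem~\ref{thm:main}, the variable $X$ has distribution~\eqref{eq:ext} with $x=\sigma$ and some $i=r-k+j$, where $j>\theta$.

Since $w_n$ is monotone, $w_n(v)=\mathbf 1_{\{v\le p_j\}}/(j-\theta)+o(1)$ for all but $o(n)$ vertices $v$. The weights of a $k$-set of such vertices with fewer than $j$ elements in $[p_j]$ have $T_{\theta_n}<1$. Hence $|H\setminus A(p_j,j)|=o(n^k)$.

As $K_r(H)\ge N_j(p_j)$, it follows that all but $o(n^r)$ cliques of $A(p_j,j)$ are cliques of $H$. Every edge of $A(p_j,j)$ lies in $\Omega(n^{r-k})$ of its cliques, so $|A(p_j,j)\setminus H|=o(n^k)$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hyp}]
Take $j$ from Lemma~\ref{lm:stab} and put $p=p_j=\Omega(n)$. If $j<k$, then $n-q=\Omega(n)$. So, by~\eqref{eq:loss}, there is $c>0$ such that
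\begin{equation}\label{eq:loss2}
N_j(p)-N_j(g)\ge c(p-g)n^{r-1}\qquad\text{for }0\le g\le p.
\end{equation}
For every fixed $\eta>0$ and large $n$ the following holds.
\begin{itemize}
\item[$(*)$] Every $k$-set with $j$ elements at most $p-\eta n$, and the other $k-j$ elements at most $n-\eta n$, is an edge of $H$.
\end{itemize}
Otherwise, by shiftedness, $H$ would miss $\Omega(n^k)$ edges of $A(p,j)$.

Fix a sufficiently small $\delta<c/(3k)$, and let $a=\lceil\delta n\rceil$ and $z=\min\{n,p+a\}$. For $a+j\le v\le z$ put
\[
e(v)=(a,a+j-1]\cup\{v\}\cup(z,z+k-j].
\]
Let $g_0$ be the largest $v$ with $e(v)\in H$, and let $g=\min\{g_0,p+1\}$. By $(*)$, the number $g_0$ exists and $g=p-o(n)$. Thus $D=o(n)$.

We check that $g$ is coverable. Fix $\eta$ much smaller than $\delta$, and let $|W|=o(n)$. Extend each of the at most $\eta n+2$ vertices of $[g]\setminus W$ above $p-\eta n$ to an edge dominated by $e(g)$, using $j-1$ unused vertices of $[a]\setminus W$ and $k-j$ unused vertices of $(g,z]\setminus W$. Choose the rest of the $\ell$ edges by $(*)$. Each of them takes $j$ unused vertices of $[g]\setminus W$, padded from $[a]$ once these run out, and $k-j$ unused vertices of $(g,n-\eta n]\setminus W$. If $j<k$, there are enough vertices of the last kind, because $g+(k-j)\ell\le q+1$ and $n-q=\Omega(n)$.

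By Lemma~\ref{lm:bad}, we have $g=g_0\le p$, and a set $Z$ of at most $kD$ vertices meets all bad edges. If $r=k$, then $g\le p\le(j-1+o(1))s\le j\ell$, so in this case we can take $Z$ disjoint from $[g]$.

Every clique $R$ that is not counted by $N_j(g)$ has at least $k-j+1$ vertices outside $[g]$ and contains some $v\in Z$. Let us count such cliques for a given $v$.

If $v>g$, then $R\setminus\{v\}$ must meet $[a+k]\cup(g,z+k]$, since otherwise $R$ would contain an edge dominating $e(g+1)$. This leaves at most $3\delta n^{r-1}$ choices for $R$. If $v\le g$, then $r>k$ and $R\setminus\{v\}$ contains a bad edge. By Lemma~\ref{lm:stab} there are only $o(n^k)$ bad edges, which leaves $o(n^{r-1})$ choices.

Together with~\eqref{eq:loss2}, this gives
\[
K_r(H)\le N_j(g)+3k\delta Dn^{r-1}\le N_j(p)
\]
for large $n$, contrary to the choice of $H$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AK} R.~Ahlswede and L.~H.~Khachatrian, \emph{The complete intersection theorem for systems of finite sets}, European J. Combin. \textbf{18} (1997), 125--136.

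\bibitem{AFHRRS} N.~Alon, P.~Frankl, H.~Huang, V.~R\"odl, A.~Ruci\'nski and B.~Sudakov, \emph{Large matchings in uniform hypergraphs and the conjectures of Erd\H os and Samuels}, J. Combin. Theory Ser. A \textbf{119} (2012), 1200--1215.

\bibitem{CSW} C.~Chi, S.~Sun and Y.~Wang, \emph{A proof of the Erd\H os Matching Conjecture for large matchings via sharp tail probability for sums of i.i.d.\ nonnegative random variables}, arXiv:2610.16203.

\bibitem{E} P.~Erd\H os, \emph{A problem on independent $r$-tuples}, Ann. Univ. Sci. Budapest. E\"otv\"os Sect. Math. \textbf{8} (1965), 93--95.

\bibitem{FK} P.~Frankl and A.~Kupavskii, \emph{Beyond the Erd\H os Matching Conjecture}, European J. Combin. \textbf{95} (2021), 103338.

\bibitem{Fu} W.~Fu, Y.~Han, G.~Wang, J.~Yan, P.~Zhang and Z.~Zhou, \emph{Sharp small-deviation inequalities for sums of independent nonnegative random variables}, arXiv:2607.23980.

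\bibitem{HS} W.~Hoeffding and S.~S.~Shrikhande, \emph{Bounds for the distribution function of a sum of independent, identically distributed random variables}, Ann. Math. Statist. \textbf{26} (1955), 439--449.

\bibitem{Ling} Z.~Ling, \emph{On Samuels' conjecture}, arXiv:2608.18392.

\bibitem{LW} E.~L.~L.~Liu and J.~Wang, \emph{The maximum number of cliques in hypergraphs without large matchings}, Electron. J. Combin. \textbf{27} (2020), no.~4.

\bibitem{LZ} H.~Lu and X.~Zhang, \emph{A proof of Frankl--Kupavskii's conjecture on edge-union condition}, J. Graph Theory (2024).

\bibitem{LM} T.~\L uczak and K.~Mieczkowska, \emph{On Erd\H os' extremal problem on matchings in hypergraphs}, J. Combin. Theory Ser. A \textbf{124} (2014), 178--194.

\bibitem{LMS} T.~\L uczak, K.~Mieczkowska and M.~\v Sileikis, \emph{On maximal tail probability of sums of nonnegative, independent and identically distributed random variables}, arXiv:1602.03547.

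\bibitem{O} A.~B.~Owen, \emph{Empirical likelihood ratio confidence intervals for a single functional}, Biometrika \textbf{75} (1988), 237--249.

\bibitem{R} L.~Russo, \emph{On the critical percolation probabilities}, Z. Wahrsch. Verw. Gebiete \textbf{56} (1981), 229--237.

\bibitem{S66} S.~M.~Samuels, \emph{On a Chebyshev-type inequality for sums of independent random variables}, Ann. Math. Statist. \textbf{37} (1966), 248--259.

\bibitem{VT} N.~Vlassis and P.~S.~Thomas, \emph{An exact distribution-free test for means of nonnegative random variables}, arXiv:2607.08415.

\bibitem{W} J.~Wang, \emph{The shifting method and generalized Tur\'an number of matchings}, European J. Combin. \textbf{85} (2020), 103057.

\bibitem{EMCn} \emph{The Erd\H os matching conjecture for large $n$}, preprint, arXiv:2612.23446.

\bibitem{EMCs} \emph{The Erd\H os matching theorem for large $s$}, preprint, arXiv:2612.23585.

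\end{thebibliography}

\end{document}
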